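Claude

*Autonomous unpublished manuscript*

*Article*

# When Does the Entropic Estimator Beat Least Squares? A Sharp Prediction Risk Bound for Symmetric Noise

**Abstract:** We compare the entropic estimator of Golan and Gzyl with least squares at a fixed sample size, under in-sample prediction risk. The signal lies in a compact convex set, the noise prior is normal with variance $\tau^2$, and the actual noise is any symmetric random vector with covariance $\sigma^2\mathrm{Id}$. We prove that, for every design, the excess risk over least squares is at most $\max\{\nu\tau^2-\sigma^2/2,\,0\}$, where $\nu$ is the supremum of the varentropies of the post-data laws of the signal. For the uniform prior on a polytope in $\mathbb R^K$, this bound is the exact worst case under every i.i.d. symmetric noise law. That estimator therefore dominates least squares for all designs if and only if $\tau^2\le\sigma^2/(2K)$. For an arbitrary signal prior and i.i.d. noise with a finite fourth moment, domination fails for some design once $\nu\tau^2>2\sigma^2$. The upper bound follows from a deterministic inequality for exponentially concave penalties, which pairs each noise vector with its negative.

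**Keywords:** maximum entropy in the mean; finite sample risk; domination; varentropy; barrier functions; collinearity

## 1. Introduction

Entropy methods are usually recommended when the data are few or collinear and bounds on the unknown parameters are available. These are the circumstances in which asymptotic theory says least. Golan and Gzyl [1], extending the Generalized Maximum Entropy (GME) method of [2], estimate the signal and the noise of a linear model together by tilting a prior for each. They conclude that their estimator is more stable than Least Squares (LS) in small and ill-conditioned samples, and they leave its small sample theory for later work. Stability comes at the price of bias, so we ask: *for which priors is the entropic estimator at least as accurate as LS, for every design and every admissible signal?*

We treat a bounded signal and a normal noise prior. This covers the case that [1] regards as probably the most common one (its Example 7). The actual noise need not be normal. Accuracy is the mean squared error of the fitted values. Write $\tau^2$ for the variance of the noise prior and $\sigma^2$ for that of the noise.

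The paper has four objectives. First, we show that a single number $\nu$ attached to the signal prior controls the comparison. For symmetric noise, the excess risk over LS never exceeds $(\nu\tau^2-\sigma^2/2)_+$. Second, we show that this is the exact worst case for uniform priors on polytopes and i.i.d. symmetric noise, and that symmetry cannot be dropped. Third, for i.i.d. noise with a finite fourth moment, we show that $\nu\tau^2\le2\sigma^2$ is necessary for domination under all designs. Fourth, we use these results to rank priors.

The estimator belongs to the family of Maximum Entropy in the Mean methods, whose description as penalized LS is well known (Gamboa and Gassiat [3]; Le Besnerais *et al.* [4]; Vaisbourd *et al.* [5]). The comparisons of GME with LS that we know of are asymptotic or based on simulation [2,6]. Exact domination results are available for other estimators. These include ridge regression (Theobald [7]) and posterior means computed from a known noise density (Katz [8]; Hartigan [9]; Marchand and Payandeh Najafabadi [10]). For convex constraints and penalties under normal noise, Chatterjee [11] and Bellec [12] locate the risk up to error terms that are too large to decide domination. The number $\nu$ is the barrier parameter of Nesterov and Nemirovskii [13]. Its interpretation as a variance is used by Bubeck and Eldan [14] and Chewi [15].

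Our contribution is a sharp domination condition for the whole class of exponentially concave penalties. It holds in every dimension and for every design, and it asks only for symmetry and two moments of the noise. To our knowledge it is new even for normal noise.

Section 2 sets up the problem and Section 3 gives closed form examples. Section 4 contains the main results. Section 5 relates them to other methods, Section 6 discusses the choice of prior, and Section 7 concludes. The longer proofs are in the Appendices.

## 2. Problem Statement and the Estimator

### 2.1. Notation and Problem Statement

We observe

$$y=X\beta+\varepsilon,\qquad \beta\in C, \tag{1}$$

where $X$ is a fixed $N\times K$ matrix of rank $r\ge1$. A prime denotes transposition, $\Pi$ is the orthogonal projection onto the range of $X$, and $x_+=\max\{x,0\}$. The next two assumptions are in force throughout.

**Assumption 2.1.** The set $C\subset\mathbb R^K$ is compact and convex with non-empty interior. The signal prior $Q$ is a probability measure, and the convex hull of its support is $C$. The noise prior is $N(0,\tau^2\mathrm{Id})$, with $\tau>0$ fixed.

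**Assumption 2.2.** The noise $\varepsilon$ has mean zero and covariance $\sigma^2\mathrm{Id}$, with $0<\sigma<\infty$.

We call the noise *symmetric* if the vectors $\varepsilon$ and $-\varepsilon$ have the same law. Its components may be dependent.

**Comment.** The choice $\tau=\sigma$ matches the noise prior to the noise variance, as in [1]. A smaller $\tau$ gives less weight to the entropy of the signal.

The LS fit $\Pi y$ has risk $E\|\Pi\varepsilon\|^2=r\sigma^2$. The *excess risk* of the entropic estimator $\beta^*$ is

$$\Delta(X,\beta)=E\|X(\beta^*-\beta)\|^2-r\sigma^2. \tag{2}$$

We say that $\beta^*$ *dominates* LS for the design $X$ if $\Delta(X,\beta)\le0$ for all $\beta\in C$, with strict inequality for some $\beta$.

### 2.2. The Estimator and Two Constants of the Prior

Define

$$\Lambda(\theta)=\ln\int e^{\langle\theta,z\rangle}dQ(z),\qquad dP_\theta=e^{\langle\theta,z\rangle-\Lambda(\theta)}dQ,\qquad I(b)=\sup_\theta\{\langle\theta,b\rangle-\Lambda(\theta)\}.$$

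The $P_\theta$ are the possible post-data laws of the signal. We use the following standard facts [16,17]. The function $I$ is closed and convex, and $\operatorname{int}C\subset\operatorname{dom}I\subset C$. The map $\nabla\Lambda$ is a diffeomorphism from $\mathbb R^K$ onto $\operatorname{int}C$, with inverse $\nabla I$. Outside $\operatorname{int}C$, the function $I$ has no subgradient.

The estimator of [1] is $\beta^*=\nabla\Lambda(-X'\lambda^*)$, where $\lambda^*$ minimizes the concentrated entropy

$$\Lambda(-X'\lambda)+\tfrac12\tau^2\|\lambda\|^2+\langle\lambda,y\rangle .$$

The first order condition gives $\tau^2\nabla I(\beta^*)=X'(y-X\beta^*)$. Hence

$$\beta^*=\arg\min_b\Big\{\tfrac12\|y-Xb\|^2+\tau^2I(b)\Big\}. \tag{3}$$

We attach two constants to the prior:

$$\nu=\sup_\theta\operatorname{Var}_{P_\theta}\Big(\ln\frac{dP_\theta}{dQ}\Big)=\sup_\theta\langle\theta,\nabla^2\Lambda(\theta)\theta\rangle,\qquad \kappa=\sup_\theta\,\sup_{b\in C}\langle\theta,b-\nabla\Lambda(\theta)\rangle. \tag{4}$$

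The variance in (4) is the varentropy of $P_\theta$ relative to $Q$. Both constants lie in $(0,\infty]$. They are invariant under invertible affine maps and additive over independent blocks of coordinates.

For $\gamma>0$, call a closed proper convex function $F$ *$\gamma$-exp-concave* if $e^{-F/\gamma}$ is concave on $\operatorname{dom}F$. The next two lemmas are familiar from the theory of barriers [13,14].

**Lemma 2.1.** Let $F$ be $\gamma$-exp-concave and let $p\in\partial F(b)$. Then, for every $\tilde b\in\operatorname{dom}F$,

$$e^{(F(b)-F(\tilde b))/\gamma}\le1+\langle p,b-\tilde b\rangle/\gamma. \tag{5}$$

In particular, the right side is non-negative for all $\tilde b$ in the closure of $\operatorname{dom}F$.

**Proof.** Put $f=e^{-F/\gamma}$. For $0<t<1$, concavity and the subgradient inequality give

$$(1-t)f(b)+tf(\tilde b)\le f\big(b+t(\tilde b-b)\big)\le f(b)\,e^{t\langle p,b-\tilde b\rangle/\gamma}.$$

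Subtract $f(b)$, divide by $tf(b)$ and let $t\to0$. ∎

**Lemma 2.2.** If $\nu\le\gamma<\infty$, then $I$ is $\gamma$-exp-concave. Consequently $\kappa\le\nu$.

**Proof.** Let $b\in\operatorname{int}C$ and $\theta=\nabla I(b)$, so that $\nabla^2I(b)=\nabla^2\Lambda(\theta)^{-1}$. By the Cauchy–Schwarz inequality, $\langle\theta,h\rangle^2\le\nu\langle h,\nabla^2I(b)h\rangle$ for all $h$. Thus $e^{-I/\gamma}$ has a negative semidefinite Hessian on $\operatorname{int}C$. Concavity extends to $\operatorname{dom}I$, because a closed convex function is continuous on each segment of its domain. The last claim follows from Lemma 2.1. ∎

## 3. Closed Form Examples

### 3.1. Uniform Priors

A log-concave density $f$ on $\mathbb R^K$ satisfies $\operatorname{Var}_f(\ln f)\le K$. This theorem is due independently to Nguyen [18] and Wang; see [15,19]. If $Q$ is uniform on $C$, it applies to every $P_\theta$ and gives

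$$\nu\le K. \tag{6}$$

On $[-1,1]$ one finds directly that $\theta^2\Lambda''(\theta)=1-\theta^2/\sinh^2\theta$. Hence $\nu=K$ on a box.

### 3.2. Bernoulli Priors

The symmetric Bernoulli prior gives equal mass to all vertices of a box. On $[-1,1]$ we have $\Lambda(\theta)=\ln\cosh\theta$. In dimension $K$, therefore, $\nu=K\nu_B$, where

$$\nu_B=\max_\theta\frac{\theta^2}{\cosh^2\theta},\qquad 0.41<\nu_B\le\frac12. \tag{7}$$

The lower bound comes from $\theta=1$. The upper bound follows from $\cosh\theta\ge1+\theta^2/2\ge\sqrt2\,|\theta|$.

### 3.3. A Logarithmic Barrier

The following model describes a uniform prior near a vertex. Take $N=K=1$ and $X=1$, use the penalty $-\gamma\ln b$ on $b>0$, and let $\beta=0$. When the noise equals $t$, the estimate is

$$s_\gamma(t)=\tfrac12\Big(t+\sqrt{t^2+4\gamma}\Big).$$

Averaging over the two signs of the noise removes the square root:

$$\tfrac12\big(s_\gamma(t)^2+s_\gamma(-t)^2\big)=t^2+\gamma-\tfrac12t^2. \tag{8}$$

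So the excess risk is $\gamma-\sigma^2/2$ for every symmetric noise law. We show next that no $\gamma$-exp-concave penalty, in any dimension, has excess risk above the positive part of this number.

## 4. Main Results

### 4.1. A Pairing Inequality

**Theorem 4.1.** Let $F$ be $\gamma$-exp-concave on $\mathbb R^K$. Suppose that $\operatorname{dom}F$ is bounded or that $X$ has rank $K$. Let $\beta$ belong to the closure of $\operatorname{dom}F$. For $\zeta\in\mathbb R^N$, let $b(\zeta)$ minimize

$$\tfrac12\|X\beta+\zeta-Xb\|^2+F(b),$$

and put $u(\zeta)=X(b(\zeta)-\beta)$. Then there is a vector $a\in\mathbb R^N$ with $\|a\|^2\le1/2$ such that, for all $\zeta$,

$$\tfrac12\big(\|u(\zeta)\|^2+\|u(-\zeta)\|^2\big)\le\|\Pi\zeta\|^2+2\gamma\|a\|^2-\langle a,\zeta\rangle^2. \tag{9}$$

The proof is in Appendix 1.

**Comment.** The vector $a$ does not depend on $\zeta$. The right side of (9) is therefore a quadratic polynomial, whose expectation involves only the covariance of the noise. In the example of Section 3.3, equality holds for every $\zeta$ with $a^2=1/2$.

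### 4.2. Domination

**Theorem 4.2.** Suppose that the noise is symmetric and $\nu<\infty$. Then, for every design $X$ and every $\beta\in C$,

$$\Delta(X,\beta)\le\Big(\nu\tau^2-\frac{\sigma^2}{2}\Big)_+. \tag{10}$$

If $\nu\tau^2\le\sigma^2/2$, the entropic estimator dominates LS for every design.

**Proof.** By Lemma 2.2, Theorem 4.1 applies to $F=\tau^2I$ with $\gamma=\nu\tau^2$. Put $\zeta=\varepsilon$ in (9) and take expectations. By symmetry,

$$\Delta(X,\beta)\le\|a\|^2(2\nu\tau^2-\sigma^2),$$

which gives (10).

It remains to find one $\beta$ with $\Delta(X,\beta)<0$. Take the prior mean $\beta=\nabla\Lambda(0)$, and put $u=X(\beta^*-\beta)$ and $g=\Pi\varepsilon-u$. Then $X'g=\tau^2\nabla I(\beta^*)$ and $\nabla I(\beta)=0$. Monotonicity of $\nabla I$ gives $\langle g,u\rangle\ge0$, so $\|u\|^2\le\|\Pi\varepsilon\|^2-\|g\|^2$. If $g=0$, then $\beta^*=\beta$ and hence $\Pi\varepsilon=0$. Thus $g\ne0$ with positive probability. ∎

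**Comment.** The same proof bounds the excess over the LS risk whenever $\operatorname{Cov}(\varepsilon)-\sigma^2\mathrm{Id}$ is positive semidefinite. For symmetric noise, a lower bound on the covariance is therefore enough to choose a safe $\tau$.

### 4.3. Sharpness and Necessity

**Assumption 4.1.** We have $N\ge K$, and the components of $\varepsilon$ are i.i.d.

Under this assumption, with the noise law held fixed, define

$$\overline\Delta=\sup\{\Delta(X,\beta):\ \operatorname{rank}X=K,\ \beta\in C\}.$$

Our lower bounds come from designs that measure $K-1$ directions much more precisely than the remaining one.

**Lemma 4.1.** Let Assumption 4.1 hold, and let $\beta\in\operatorname{int}C$ and $d\in\mathbb R^K\setminus\{0\}$. Let $s(t)$ minimize $\frac12(t-s)^2+\tau^2I(\beta+sd)$ over $s\in\mathbb R$. Then $\beta+s(t)d\in\operatorname{int}C$, and $s(t)$ is characterized by

$$s+\tau^2\langle\nabla I(\beta+sd),d\rangle=t. \tag{11}$$

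Both $s(t)$ and $t-s(t)$ are 1-Lipschitz, and

$$\overline\Delta\ge E\,s(\varepsilon_1)^2-\sigma^2. \tag{12}$$

Moreover, $\overline\Delta\ge0$.

**Theorem 4.3. (Exact worst case).** Let Assumption 4.1 hold and let $Q$ be uniform on a polytope $C$.

(a) We have $\nu=K$. For every symmetric noise law,

$$\overline\Delta=\Big(K\tau^2-\frac{\sigma^2}2\Big)_+.$$

Hence the entropic estimator dominates LS for all designs if and only if $\tau^2\le\sigma^2/(2K)$.

(b) The supremum of $\overline\Delta$ over all laws of $\varepsilon_1$ with mean zero and variance $\sigma^2$ is $K\tau^2$. Hence, without symmetry, no $\tau>0$ guarantees domination.

**Theorem 4.4. (Necessity).** Let Assumption 4.1 hold and suppose that $E\varepsilon_1^4<\infty$. If $\nu\tau^2>2\sigma^2$, including the case $\nu=\infty$, then $\overline\Delta>0$.

For i.i.d. symmetric noise with a finite fourth moment, Theorems 4.2 and 4.4 give a sufficient and a necessary condition on $\nu\tau^2$. The two differ by a factor of four, whatever the prior. When the worst excess is large, its leading term is given by $\kappa$.

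**Proposition 4.1.** If $\kappa<\infty$, then $\Delta(X,\beta)\le\kappa\tau^2$ for all $X$ and all $\beta\in C$. If Assumption 4.1 also holds, then

$$\kappa\tau^2-2\sigma\tau\sqrt\kappa\le\overline\Delta\le\kappa\tau^2. \tag{13}$$

These four statements are proved in Appendix 1.

## 5. Method Comparison

### 5.1. Constrained Least Squares and Ridge Regression

LS constrained to $C$ is never worse than LS for any realization of the noise, because it is a projection. The entropic estimator has no such property. It moves toward the prior mean even when the noise vanishes, so it can win only on average.

Theobald [7] showed that the ridge penalty $k\|b\|^2/2$ improves on LS for every full rank design when $0<k\|\beta\|^2<2\sigma^2$. His result also needs only two moments, because the ridge estimator is linear. On a ball of radius $R$ this penalty is $\gamma$-exp-concave with $\gamma=kR^2$, so his condition reads $\gamma<2\sigma^2$. Theorem 4.1 gives a counterpart for all exponentially concave penalties. Equation (8) and Theorem 4.3(b) show what this generality costs: the constant falls from $2$ to $1/2$, and skewed noise must be excluded.

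### 5.2. The Bayesian Method

Under normal priors the entropic and Bayesian estimators agree [1]. Under a uniform signal prior they behave differently. For normal noise and a full rank design, Hartigan's theorem [9] says that the posterior mean has risk at most $K\sigma^2$ throughout $C$. If $C$ is a polytope, Theorem 4.3 shows that the entropic estimator built from the same two priors has worst case risk exactly

$$\big(2K-\tfrac12\big)\sigma^2 .$$

Reducing the variance of the noise prior to $\sigma^2/(2K)$ restores Hartigan's guarantee on every convex body, by (6) and Theorem 4.2. The guarantee then holds for all symmetric noise laws at once.

### 5.3. Interior Point Methods

Let $X$ have rank $K$. Suppose that $\beta$ satisfies $m$ constraints $f_i\ge0$, where the $f_i$ are finite concave functions that are all positive at some point. The penalty $-t\sum_i\ln f_i$ is $mt$-exp-concave, since the geometric mean of positive concave functions is concave. The number $mt$ is the usual duality gap on the central path.

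Under symmetric noise, Theorem 4.1 shows that the point of the central path with a preassigned gap $mt\le\sigma^2/2$ has risk at most that of LS. By Section 3.3, this stopping level cannot be raised in general. Here the constraint set may be unbounded, so non-negative and monotone regression are covered.

## 6. A Comment on the Choice of Prior

Golan and Gzyl report that the uniform and symmetric Bernoulli priors often give similar reconstructions, and they note the lack of a common criterion for choosing between them. Worst case risk provides one. In this section $\tau=\sigma$. The proofs are in Appendix 1.

**Corollary 6.1.** Let $C$ be a box, let the noise be symmetric, and let the columns of $X$ be non-zero and orthogonal. With the symmetric Bernoulli prior, the entropic estimator dominates LS for every $K$. With the uniform prior, $\Delta(X,\beta)\le K\sigma^2/2$.

**Corollary 6.2.** Let Assumption 4.1 hold and suppose that $E\varepsilon_1^4<\infty$. Then $\overline\Delta>0$ for the symmetric Bernoulli prior when $K\ge5$, and for *every* prior satisfying Assumption 2.1 when $K\ge58$.

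Thus the Bernoulli prior is always safe for orthogonal designs, and collinearity can destroy that guarantee. We do not claim that the numbers 5 and 58 are the smallest possible.

**Corollary 6.3.** Let Assumption 4.1 hold. Let $Q$ be the product of $K$ copies of a prior on an interval whose constant $\kappa_1$ is finite. As $K\to\infty$, the worst case ratio of the entropic risk to the LS risk satisfies

$$1+\frac{\overline\Delta}{K\sigma^2}\longrightarrow1+\kappa_1 .$$

Moreover $\kappa_1\ge\kappa_0$, where $\kappa_0\approx0.278$ solves $\kappa_0e^{1+\kappa_0}=1$. Equality holds if and only if the prior is symmetric Bernoulli.

The limiting ratio is therefore about $1.278$ for the symmetric Bernoulli prior, which is the unique best choice in this class. For the uniform prior it is $2$, by Theorem 4.3.

## 7. Conclusions

For a bounded signal, a normal noise prior and symmetric noise, the entropic estimator dominates LS under every design when $\nu\tau^2\le\sigma^2/2$. The constant is exact for uniform priors on polytopes. For other priors it is within a factor of four of a necessary condition, provided the noise is i.i.d. with a finite fourth moment.

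All of these statements concern the fitted values. The lower bounds describe the worst case and do not rule out large gains for particular collinear designs or under other losses. We have not treated non-normal noise priors, or a value of $\tau$ estimated from the same data. It also remains open whether the symmetric Bernoulli prior with $\tau=\sigma$ dominates LS for all designs when $2\le K\le4$.

## Appendix 1: Proofs

**Proof of Theorem 4.1.** Dividing $F$ by $\gamma$, and $X$ and $\zeta$ by $\sqrt\gamma$, we may assume that $\gamma=1$. The hypotheses guarantee that all minimizers below exist. For a given $\zeta$, write

$$b_\pm=b(\pm\zeta),\qquad u_\pm=u(\pm\zeta),\qquad g_\pm=\pm\Pi\zeta-u_\pm .$$

Optimality gives $X'g_\pm\in\partial F(b_\pm)$. Lemma 2.1 with $\tilde b=\beta$ shows that

$$S_\pm:=1+\langle g_\pm,u_\pm\rangle\ge0 .$$

Expanding $\|\Pi\zeta\|^2=\|u_\pm+g_\pm\|^2$, we get

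$$\|u_\pm\|^2-\|\Pi\zeta\|^2=2-2S_\pm-\|g_\pm\|^2. \tag{14}$$

*Step 1: A reference point.* Let $b_0$ minimize $F(b)+2\|X(b-\beta)\|^2$. This point does not depend on $\zeta$. Put $u_0=X(b_0-\beta)$ and $g_0=-4u_0$, so that $X'g_0\in\partial F(b_0)$.

If $u_0=0$, monotonicity of $\partial F$ gives $\langle g_\pm,u_\pm\rangle\ge0$. Then (14) proves (9) with $a=0$.

Otherwise put

$$\ell=\|u_0\|,\qquad n=u_0/\ell,\qquad \eta=4\ell^2 .$$

Lemma 2.1 gives $1+\langle g_0,u_0\rangle\ge0$, so $0<\eta\le1$. Let $\alpha\in(0,1/2]$ and $c=\alpha/(\eta(1-\alpha))$ be the numbers that Lemma A.1 of Appendix 2 assigns to $\eta$. We prove (9) with $a=\sqrt\alpha\,n$.

*Step 2: Reduction to scalars.* Put $t=\langle n,\zeta\rangle$ and $G_\pm=-\langle n,g_\pm\rangle$. Since $n$ lies in the range of $X$, we have $\langle n,u_\pm\rangle=G_\pm\pm t$. Define

$$A_\pm=1+\langle g_\pm,u_\pm-u_0\rangle=S_\pm+\ell G_\pm,$$

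$$B_\pm=1+\langle g_0,u_0-u_\pm\rangle=1-\eta+4\ell(G_\pm\pm t).$$

By (5), $A_\pm\ge e^{F(b_\pm)-F(b_0)}$ and $B_\pm\ge e^{F(b_0)-F(b_\pm)}$. Thus $B_\pm>0$ and $A_\pm\ge1/B_\pm$.

Now set

$$S=\frac{S_++S_-}2,\qquad G=\frac{G_++G_-}2,\qquad D=\frac{G_+-G_-}2,$$

$$w=\frac{B_++B_-}2=1-\eta+4\ell G,\qquad h=\frac{B_+-B_-}2=4\ell(D+t).$$

Define $j>0$ by

$$\frac1j=\frac{A_++A_-}2=S+\frac{w-1+\eta}4. \tag{15}$$

Averaging the inequalities $A_\pm\ge1/(w\pm h)$ gives $1/j\ge w/(w^2-h^2)$. Together with $S\ge0$, this yields

$$h^2\le w(w-j),\qquad 0<j\le w,\qquad \frac4j\ge w-1+\eta. \tag{16}$$

*Step 3: The estimate.* We have $G^2=(w-1+\eta)^2/(4\eta)$. Combining this with (15),

$$4(2S+G^2)=\frac{(w-1)^2}\eta-\eta+\frac8j. \tag{17}$$

Since $t=h/(4\ell)-D$ and $16\ell^2=4\eta$, the Cauchy–Schwarz inequality gives

$$t^2\le\frac{D^2}{\alpha}+\frac{h^2}{4\eta(1-\alpha)} .$$

By (16), it follows that

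$$4D^2\ge4\alpha t^2-cw(w-j). \tag{18}$$

Add (17) and (18). The conditions (16) allow us to apply Lemma A.1, and we obtain

$$2S+G^2+D^2\ge2(1-\alpha)+\alpha t^2 .$$

Finally, $\|g_\pm\|^2\ge G_\pm^2$ and $\frac12(G_+^2+G_-^2)=G^2+D^2$. Averaging (14) therefore gives

$$\tfrac12\big(\|u_+\|^2+\|u_-\|^2\big)-\|\Pi\zeta\|^2\le2-(2S+G^2+D^2)\le2\alpha-\alpha t^2 .$$

This is (9). ∎

The next three proofs use the following fact. If $J(x)-\|x\|^2/2$ is closed and convex, and $J$ is differentiable at $x^0$, then

$$\|\arg\min J-x^0\|\le\|\nabla J(x^0)\|. \tag{19}$$

**Proof of Lemma 4.1.** The line $\beta+\mathbb Rd$ meets $\operatorname{int}C$, so the chain rule for subgradients applies ([17], Theorem 23.9). Since $I$ has no subgradient outside $\operatorname{int}C$, the minimizer is interior and is characterized by (11). By convexity, the second term of (11) is non-decreasing in $s$. Hence $s(t)$ and $t-s(t)$ are both non-decreasing, and so both are 1-Lipschitz.

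Complete $d$ to a basis $d,d_2,\dots,d_K$. Let $M_L$ be the matrix with columns $d,d_2/L,\dots,d_K/L$. Let $X_L$ consist of $M_L^{-1}$ followed by $N-K$ zero rows. For this design, the first $K$ coordinates of $X_L(\beta^*-\beta)$ minimize

$$J_L(x)=\tfrac12\sum_{i\le K}(x_i-\varepsilon_i)^2+\tau^2I(\beta+M_Lx).$$

Put $x^0=(s(\varepsilon_1),\varepsilon_2,\dots,\varepsilon_K)$. As $L\to\infty$, the point $\beta+M_Lx^0$ tends to $\beta+s(\varepsilon_1)d\in\operatorname{int}C$. The first component of $\nabla J_L(x^0)$ tends to zero by (11), and the others are $O(1/L)$. By (19), the minimizer of $J_L$ tends to $x^0$. Fatou's lemma gives

$$\liminf_{L\to\infty}E\|X_L(\beta^*-\beta)\|^2\ge E\,s(\varepsilon_1)^2+(K-1)\sigma^2,$$

which proves (12).

If $d\to0$, then $s(t)\to t$ by (19). Another application of Fatou's lemma gives $\overline\Delta\ge0$. ∎

**Proof of Theorem 4.3.** Let $p$ be a vertex of $C$. There is a vector $\theta$ such that $\langle\theta,z-p\rangle\le-\|z-p\|$ for all $z\in C$. Bounding the integral over $C$ by that of $e^{-T\|z-p\|}$ over $\mathbb R^K$, we get

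$$\Lambda(T\theta)\le T\langle\theta,p\rangle-K\ln T+c_1\qquad(T>0)$$

for a constant $c_1$.

Choose $h$ with $p+h\in\operatorname{int}C$, and put $\varphi(x)=I(p+xh)$ for $0<x\le1$. Taking $T=1/x$ in the definition of $I$ gives $\varphi(x)\ge-K\ln x-c_2$.

By (6) and Lemma 2.2, the function $f=e^{-\varphi/K}$ is positive and concave. We have just shown that $f(x)\le c_3x$. As $x\downarrow0$, therefore, $f'(x)$ and $f(x)/x$ tend to the same finite positive limit. Hence

$$x\varphi'(x)=-K\,\frac{xf'(x)}{f(x)}\longrightarrow-K. \tag{20}$$

Apply Lemma 4.1 with $\beta=p+\delta^2h$ and $d=\delta h$, and put $\gamma=K\tau^2$. At the point $s_\gamma(t)>0$ of Section 3.3, the derivative of the one-dimensional objective is

$$s_\gamma(t)-t+\tau^2\delta\,\varphi'\big(\delta(s_\gamma(t)+\delta)\big).$$

As $\delta\to0$, this tends by (20) to $s_\gamma(t)-t-\gamma/s_\gamma(t)=0$. Thus $s(t)\to s_\gamma(t)$ by (19). From (12) and Fatou's lemma,

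$$\overline\Delta\ge K\tau^2-\frac{\sigma^2}2+\frac12E\Big[\varepsilon_1\sqrt{\varepsilon_1^2+4K\tau^2}\Big]. \tag{21}$$

*Part (a).* For symmetric noise the last term of (21) vanishes. Since also $\overline\Delta\ge0$, we have $\overline\Delta\ge(K\tau^2-\sigma^2/2)_+$. Theorem 4.2 and (6) give the reverse inequality. Comparing with (10) for large $\tau$ shows that $\nu=K$.

*Part (b).* Let $\varepsilon_1$ equal $\sigma\sqrt{(1-q)/q}$ with probability $q$, and $-\sigma\sqrt{q/(1-q)}$ otherwise. As $q\to0$, the expectation in (21) tends to $\sigma^2$. So the supremum is at least $K\tau^2$. The reverse inequality follows from $\kappa\le K$ and Proposition 4.1, whose proof below does not use this theorem. ∎

**Proof of Theorem 4.4.** Choose $\theta$ such that

$$V:=\langle\theta,\nabla^2\Lambda(\theta)\theta\rangle>2\sigma^2/\tau^2 .$$

Put $\beta=\nabla\Lambda(\theta)$, $h=\nabla^2\Lambda(\theta)\theta$ and $\varphi(x)=I(\beta+xh)$. Then $\varphi'(0)=\varphi''(0)=V$.

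Apply Lemma 4.1 with $d=\delta h$, and write $g(t)=t-s(t)=\tau^2\delta\,\varphi'(\delta s(t))$. Since $E\varepsilon_1=0$,

$$E\,s(\varepsilon_1)^2-\sigma^2=E\,g(\varepsilon_1)^2-2E\big[\varepsilon_1\big(g(\varepsilon_1)-g(0)\big)\big]. \tag{22}$$

As $\delta\to0$, we have $s(t)\to t$ by (19). Consequently, for each $t$,

$$g(t)/\delta\to\tau^2V,\qquad \big(g(t)-g(0)\big)/\delta^2\to\tau^2Vt .$$

To dominate the second ratio, choose $x_0>0$ such that $\beta+xh\in\operatorname{int}C$ for $|x|\le2x_0$. Let $M$ bound $\varphi''$ on this interval. For small $\delta$ we have $\delta|s(0)|\le x_0$, and there are two cases.

- If $\delta|t|\le x_0$, then $\delta|s(t)|\le2x_0$, so $|g(t)-g(0)|\le\tau^2M\delta^2|t|$.
- If $\delta|t|>x_0$, then $|g(t)-g(0)|\le|t|\le\delta^2|t|^3/x_0^2$.

Since $E\varepsilon_1^4<\infty$, dominated convergence applies to the last term of (22). Using Fatou's lemma for the other term,

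$$\liminf_{\delta\to0}\ \delta^{-2}\big(E\,s(\varepsilon_1)^2-\sigma^2\big)\ge\tau^2V(\tau^2V-2\sigma^2)>0 .$$

Now apply (12). ∎

**Proof of Proposition 4.1.** Let $u(\zeta)=X(\beta^*-\beta)$ when the noise equals $\zeta$, and put $g=\Pi\zeta-u$. Since $X'g=\tau^2\nabla I(\beta^*)$,

$$\|u\|^2=\langle u,\Pi\zeta\rangle+\tau^2\langle\nabla I(\beta^*),\beta-\beta^*\rangle\le\langle u,\Pi\zeta\rangle+\kappa\tau^2 .$$

Monotonicity of $\nabla I$ gives the usual contraction property $\|u(\zeta)-u(0)\|\le\|\Pi\zeta\|$. Therefore

$$E\langle u(\varepsilon),\Pi\varepsilon\rangle=E\langle u(\varepsilon)-u(0),\Pi\varepsilon\rangle\le r\sigma^2 .$$

This proves the upper bound.

For the lower bound, choose $\theta$ and $\beta\in\operatorname{int}C$ so that $k=\langle\theta,\beta-\nabla\Lambda(\theta)\rangle$ is positive and close to $\kappa$. In Lemma 4.1 take

$$d=\frac{\nabla\Lambda(\theta)-\beta}{\tau\sqrt k}.$$

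Then (11) gives $s(0)=\tau\sqrt k$. Since $s$ is 1-Lipschitz, the triangle inequality in $L^2$ gives $(E\,s(\varepsilon_1)^2)^{1/2}\ge\tau\sqrt k-\sigma$.

If $\tau\sqrt k\ge\sigma$, then (12) yields $\overline\Delta\ge k\tau^2-2\sigma\tau\sqrt k$. Otherwise this bound is negative, and it follows from $\overline\Delta\ge0$. Let $k\to\kappa$. ∎

**Proof of Corollary 6.1.** Let $x_1,\dots,x_K$ be the columns of $X$. For a product prior and orthogonal columns, both (3) and the loss separate over coordinates. The coordinate $\beta_k^*$ is the entropic estimator in the one-parameter model with data $x_k\beta_k+\varepsilon$. Apply Theorem 4.2 to each of these models and add. The one-dimensional constants are $\nu_B\le1/2$ for the Bernoulli prior and $1$ for the uniform prior. ∎

**Proof of Corollary 6.2.** By Theorem 4.4, it suffices to show that $\nu>2$. For the Bernoulli prior with $K\ge5$, this follows from (7).

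For a general prior, affine invariance lets us assume that $Q$ has mean zero and identity covariance. Let $p$ be a point of $C$ of largest norm, so that $\|p\|^2\ge K$. Under $Q$, the variable $W=\langle p,z\rangle/\|p\|^2$ satisfies

$$W\le1,\qquad E_QW=0,\qquad E_QW^2\le1/K .$$

Take $\theta=3p/\|p\|^2$. The function $(e^{3x}-1)/x$ is positive and increasing, and $E_Qe^{3W}\ge1$. Hence

$$E_{P_\theta}W=\frac{E_Q[W(e^{3W}-1)]}{E_Qe^{3W}}\le\frac{e^3-1}K .$$

It follows that

$$\nu\ge\kappa\ge\langle\theta,p-\nabla\Lambda(\theta)\rangle\ge3-\frac{3(e^3-1)}K .$$

Since $3(e^3-1)<58$, the right side exceeds $2$ when $K\ge58$. ∎

**Proof of Corollary 6.3.** The limit follows from (13) and $\kappa=K\kappa_1$.

For the second claim, use an affine map to make the interval $[0,1]$ and the prior mean at least $1/2$. Put $t=1+\kappa_0$ and $f(x)=(tx-\kappa_0)e^{-tx}$. Then

$$f''(x)=t^2(tx-\kappa_0-2)e^{-tx}<0\ \text{ on }[0,1],\qquad f(0)=-\kappa_0,\qquad f(1)=\kappa_0 .$$

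Under the prior, therefore, $Ef(z)\ge\kappa_0(2Ez-1)\ge0$. At least one of these inequalities is strict unless the prior is symmetric Bernoulli. Taking $\theta=-t$ and $b=0$ in (4) gives

$$\kappa_1\ge t\,E_{P_{-t}}z=\kappa_0+\frac{Ef(z)}{Ee^{-tz}}\ge\kappa_0,$$

again strictly unless the prior is symmetric Bernoulli.

For that prior, $\kappa_1=\sup_{x>0}x/(1+e^x)$. This is at most $\kappa_0$, because $x-\kappa_0\le e^{x-\kappa_0-1}=\kappa_0e^x$. ∎

## Appendix 2: A Scalar Inequality

**Lemma A.1.** For $0<\eta\le1$, define

$$\alpha=\begin{cases}\dfrac{3\eta}{1+6\eta},&\eta\le3/10,\\[2mm]\dfrac{1+\eta}4,&\eta>3/10,\end{cases}\qquad c=\frac{\alpha}{\eta(1-\alpha)} .$$

Then $0<\alpha\le1/2$. If $0<j\le w$ and $4/j\ge w-1+\eta$, then

$$H:=\frac{(w-1)^2}\eta-\eta+\frac8j-cw(w-j)\ \ge\ 8(1-\alpha).$$

**Proof.** The bounds on $\alpha$ are immediate.

*Case 1: $\eta\le3/10$.* Here $c=3/(1+3\eta)$. Put $q=1/(1+2\eta)$, so that $5/8\le q<1$ and $1-q=2\eta q$.

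Replace $8/j$ in $H$ by its lower bound $16q-8q^2j$. The resulting expression is affine in $j$, so it suffices to bound it at $j=w$ and at $j=0$.

At $j=w$, it equals

$$\frac{(w-1)^2}\eta-8q^2(w-1)+16q-8q^2-\eta .$$

Minimizing over $w$ shows that this is at least

$$m:=16q-8q^2-\eta-16\eta q^4=8-\eta\big[1+16q(1-q+q^3)\big].$$

At $j=0$, the Cauchy–Schwarz inequality gives $cw^2\le3+(w-1)^2/\eta$. The expression is therefore at least $16q-3-\eta$. This is at least $m$, because $8q^2>3$.

It remains to show that $m\ge8(1-\alpha)$. Since $q^2+q>1$, we have

$$(1-q+q^3)-q=(q-1)(q^2+q-1)\le0 .$$

Also $3q^2>1$ and $0<q(3-2q)\le9/8$. Therefore

$$1+16q(1-q+q^3)\le19q^2\le\frac{24q}{3-2q}=\frac{24}{1+6\eta}=\frac{8\alpha}\eta,$$

as required.

*Case 2: $\eta>3/10$.* Here

$$c=\frac{1+\eta}{\eta(3-\eta)},\qquad 8(1-\alpha)=6-2\eta .$$

Since $5\eta^2-12\eta+3\le0$ on $[3/10,1]$, we have $c\le5/3$. Hence $\rho:=(8/c)^{1/3}>5/3$.

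For every $x>0$, the inequality $8/x\ge6-2(x-1)$ gives

$$\phi(x):=\frac{(x-1)^2}\eta-\eta+\frac8x\ge6-2\eta. \tag{23}$$

Suppose first that $w\le\rho$. Then $cjw^2\le8$, so

$$H-\phi(w)=(w-j)\Big(\frac8{jw}-cw\Big)\ge0 ,$$

and the claim follows from (23).

Suppose now that $w>\rho$. The hypothesis $4/j\ge w-1+\eta$ gives

$$\frac8j\ge\frac{8\rho}{wj}+2\Big(1-\frac\rho w\Big)(w-1+\eta).$$

The inequality of arithmetic and geometric means gives

$$\frac{8\rho}{wj}+cwj\ge2\sqrt{8\rho c}=\frac{16}\rho .$$

Hence $H\ge\psi(w)$, where

$$\psi(x)=\frac{(x-1)^2}\eta-\eta-cx^2+\frac{16}\rho+2\Big(1-\frac\rho x\Big)(x-1+\eta).$$

Since $c\rho^2=8/\rho$, we have $\psi(\rho)=\phi(\rho)\ge6-2\eta$. For $x\ge\rho$,

$$\psi'(x)=\frac{2(1-\eta)}\eta\Big[\frac{2x}{3-\eta}-1-\frac{\eta\rho}{x^2}\Big]\ge\frac{2(1-\eta)}\eta\Big[\frac{2\rho}{3-\eta}-\frac{\rho+\eta}\rho\Big].$$

The last bracket is non-negative, because $\rho>5/3$ implies

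$$(3-\eta)(\rho+\eta)\le\frac{(3+\rho)^2}4\le\frac{49}{25}\rho^2<2\rho^2 .$$

Thus $H\ge\psi(w)\ge\psi(\rho)\ge6-2\eta$. ∎
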